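# What Channel Memory Is Worth: Fundamental Limits of Blind Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind over-the-air federated learning (FL) uses no channel state information and relies instead on the time correlation of the fading. We determine what this correlation is worth. Our main theorem concerns a Gaussian fading multiple-access channel with coherence time $\tau$, ideal feedback and arbitrary encoders. Each use of this channel can be emulated by $\tilde O(\tau)$ one-bit slots, in which the server learns only whether some device transmitted. The factor $\tau$ is optimal. The number of devices and the transmit power enter only through logarithms. Two tight bounds follow when the devices are numerous and the dimension $d$ is large enough. Averaging vectors to mean squared error $D$ takes $\tilde\Theta(d+d/(\tau D))$ channel uses. Finding an $\epsilon$-stationary point of an average of $L$-smooth, $G$-Lipschitz nonconvex losses with initial gap $\Delta$ takes $\tilde\Theta\big(dL\Delta\epsilon^{-2}(1+G/(\tau\epsilon))\big)$ channel uses. The lower bounds hold for all interactive schemes, with unlimited local computation.

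## I. Introduction

In over-the-air FL, devices transmit simultaneously and the medium adds their signals. When the channel gains are known, one channel use can aggregate all $N$ devices [2]. Acquiring those gains is expensive, and Mhanna and Assaad [1] proposed to do without them. Their server feeds back what it received in one slot, and the correlation between consecutive gains turns the next slot into a gradient estimate. With two scalars per device and round, the squared gradient norm decays almost as the inverse cube root of the number of rounds. This paper asks how well the best possible blind scheme can do.

As in [1], the uplink is real-valued:
$$y_t=\sum_{i=1}^N h_{i,t}x_{i,t}+n_t,\qquad |x_{i,t}|\le\sqrt P. \tag{1}$$
The noises $n_t$ are independent standard Gaussians, and $P\ge1$. Nobody is given the gains $h_{i,t}$. In a *blind scheme*, $x_{i,t}$ is an arbitrary function of the input of device $i$, of private and shared randomness, and of $y_1,\dots,y_{t-1}$. The downlink is thus free and instantaneous. Pilots are allowed, but they count as channel uses. The output is computed from $y_1,\dots,y_K$ and the shared randomness. Our lower bounds also apply to noisier links, such as those of [1].

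In the learning problem, device $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. The server must find $\theta$ with
$$\|\nabla F(\theta)\|\le\epsilon,\qquad F=\frac1N\sum_{i=1}^N F_i. \tag{2}$$

### A. Motivation for This Work

**Communication bottleneck.** Scalar feedback [1], compression [5] and local training lower the cost or the number of rounds. What matters is the total cost. Oracle lower bounds for nonconvex problems [6], [7], [8] do not bound that cost, because a device may process its whole loss before transmitting. One needs a bound over all protocols, in the spirit of Tsitsiklis and Luo [9].

**Channel impact.** Several blind or noncoherent FL schemes come with convergence guarantees [1], [3], [4]. The closest converse results that we know concern Gaussian channels without unknown fading [10], [11]. For message transmission, coherence time is known to limit the useful number of transmit antennas [12]. A capacity bound does not answer our question, since a sum of $N$ numbers can be described with few bits. Feedback adds a further difficulty: every device learns a little about its own gain, and a large population can combine these weak estimates.

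### B. Contribution

We show that, up to logarithms, a blind channel aggregates only about $\tau$ devices per use, however many transmit.

- Theorem 1 replaces each use of (1) by $\tilde O(\tau)$ noiseless one-bit slots, for every scheme and every input.
- Theorem 2 gives the optimal cost of averaging and shows that the factor $\tau$ cannot be reduced.
- Theorem 3 gives the optimal cost of (2). At the constant coherence time used in [1], superposition saves at most polylogarithmic factors over taking turns. Longer coherence gives a linear speedup until $\tau\approx\min\{\sqrt N,G/\epsilon\}$. No scheme avoids the factor $d$.

The main new tool is an online sampler for a Gaussian vector whose covariance is spread over the devices and depends on the vector's own past. The sampler reproduces the law almost exactly, although the covariance is only ever estimated coarsely.

Several ingredients come from earlier work. Replacing noisy channels by noiseless ones is the theme of network equivalence [13], and our one-bit channel is the beeping model [14]. The regularized leverage-score chain in Lemma 4 is as in [15]. The algorithm combines feedback-based sign alignment (compare [16]) with SPIDER [17]. Lower bounds for averaging over noiseless links are well known [18]. The nonconvex lower bound uses the density-restoring partitions of [19], which were applied to pointer chasing in [20], and auxiliary variables in the spirit of [21]. Its landscape, with a clock coordinate and nested terraces, is of the type introduced in [7]. Spreading a weak signal over all components appears, for oracle complexity, in [8].

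Throughout, $\log$ has base two and $c,C$ are absolute constants. We write $\Lambda$ for a logarithm of the problem parameters, specified in each theorem. Tildes hide absolute powers of $\Lambda$. A quantity is *negligible* if it is at most $2^{-C\Lambda}$, where $C$ can be made as large as needed by enlarging the hidden factors.

## II. Algorithm

### A. The FrameFL Algorithm

We first define coherence time. A *frame* is an interval of slots $\{k\tau+1,\dots,(k+1)\tau\}$.

**Assumption 1.** We have $h_{i,t}=\sum_{s\in\mathbb Z}c_{t,s}g_{i,s}$, where the $g_{i,s}$ are independent standard Gaussians, independent of the noise. The coefficients are known and $\sum_s c_{t,s}^2=1$. For an integer $\tau\ge1$:

(a) $\sum_{s:|s-t|>m}c_{t,s}^2\le e^{1-m/\tau}$ for all $t$ and all $m\ge0$;

(b) $\rho_{s,t}:=\mathbb E[h_{i,s}h_{i,t}]\ge1/e$ whenever $s$ and $t$ lie in the same frame.

**Example 1.** Block fading with block length $\tau$ satisfies Assumption 1. So does Gauss–Markov fading with one-step correlation $\rho\in(0,1)$, with $\tau=\lceil1/\ln(1/\rho)\rceil$. A first-order moving average satisfies it with $\tau=1$.

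**Assumption 2.** Each $F_i$ is $L$-smooth and $G$-Lipschitz, and $F(0)-\inf F\le\Delta$.

Unlike [1], we do not assume bounded losses. Put
$$T=L\Delta/\epsilon^2,\qquad H=\min\{N,G^2/\epsilon^2\}.$$
The routine $\mathrm{Avg}(v_i;B,M)$, described below, estimates the mean of vectors of norm at most $B$ with mean squared error $B^2/M$.

**Algorithm 1 (FrameFL).** Set $\theta_0=0$ and $r=\lceil\sqrt H\rceil$. For $k=0,\dots,\lceil100T\rceil-1$:

1. If $r$ divides $k$, set $g_k=\mathrm{Avg}(\nabla F_i(\theta_k);\,G,\,10^3G^2/\epsilon^2)$.
2. Otherwise, set $g_k=g_{k-1}+\mathrm{Avg}(\nabla F_i(\theta_k)-\nabla F_i(\theta_{k-1});\,\epsilon/10,\,10r)$.
3. Broadcast $\theta_{k+1}=\theta_k-\frac{\epsilon}{10L}\,g_k/\|g_k\|$, using any unit direction if $g_k=0$.

Output $\theta_k$ for a uniformly random $k$ in this range.

The algorithm uses local gradients, since only channel uses are charged. The lower bounds cover zero-order devices as a special case.

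### B. The Estimated Gradient

We use Kashin's theorem [22]: there is a matrix $U\in\mathbb R^{d\times2d}$ with $UU^\top=I$ such that every $v$ equals $Ua$ for some $a$ with $\|a\|_\infty\le C_1\|v\|/\sqrt d$, where $C_1$ is absolute. Device $i$ therefore writes $v_i=C_1Bd^{-1/2}Ua_i$ with $a_i\in[-1,1]^{2d}$.

Suppose $\tau\ge2$ and let $S=\min\{N,\lfloor\tau/2\rfloor\}$. In each frame that is used, the server picks $S$ distinct devices at random. Each picked device $i$ sends the symbol $1$ alone in a slot $t_i$. Each remaining slot $t$ serves one coordinate $j$, with
$$x_{i,t}=\frac{a_{i,j}\,\mathrm{sign}(y_{t_i})}{e\,\rho_{t_i,t}},\qquad \hat a_j=\frac{e\sqrt\pi}{S}\,y_t .$$
If $\tau=1$, set $S=1$. One random device sends $\sqrt{(1+a_{i,j})/2}$, and $\hat a_j=2y_t^2-3$.

A *pass* serves every coordinate once and returns $C_1Bd^{-1/2}U\hat a$. The routine Avg averages $\lceil CM/S\rceil$ passes. It leaves $O(\tau\Lambda)$ idle slots after each frame that it uses.

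**Lemma 1.** *Let Assumption 1 hold and $d\ge\tau$. Then Avg takes $\tilde O(d(1+M/\min\{\tau,N\}))$ channel uses. Up to a negligible total variation error, its output is, given the past, unbiased with mean squared error at most $B^2/M$.*

Proof: See Appendix B.

## III. Convergence Analysis

### A. Emulating the Channel

In one slot of a *beep protocol*, every device either beeps or stays silent, and everyone learns whether somebody beeped. Shared randomness is free. Sending one bit in a reserved slot is a special case.

**Theorem 1.** *Let Assumption 1(a) hold, let $\delta\in(0,1)$, and put $\Lambda=\log(4NPK\tau/\delta)$. For every blind scheme with $K$ channel uses there is a beep protocol with $\tilde O(\tau K)$ slots with the following property. For all inputs and all values of the scheme's randomness, its output is within total variation distance $\delta$ of $(y_1,\dots,y_K)$.*

Proof: See Appendix A.

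### B. The Cost of Averaging

**Theorem 2.** *Let Assumption 1 hold, with $d\ge\tau$, $1/N\le D\le1/32$ and $\Lambda=\log(4NPd)$. Each device holds a vector in the unit ball of $\mathbb R^d$. The least number of channel uses with which a blind scheme estimates the mean with worst-case mean squared error $D$ is*
$$\tilde\Theta\Big(d+\frac{d}{\tau D}\Big).$$

Proof: See Appendix B.

The proof shows that beep protocols need $\tilde\Omega(d/D)$ slots for this task. Hence the factor $\tau$ in Theorem 1 is optimal up to logarithms for all $\tau\le N$.

### C. FrameFL Convergence and Optimality

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold and put $\Lambda=\log(4NPdT)$. Suppose that $d\ge\tau$, $G/\epsilon\le T$ and $\min\{d,N,G/\epsilon\}\ge\Lambda^{C_0}$. Set*
$$K^\star=dT\Big(1+\frac{\sqrt H}{\tau}\Big).$$

*(i) Every blind scheme that solves (2) with probability at least $2/3$ for all losses satisfying Assumption 2 needs $\tilde\Omega(K^\star)$ channel uses.*

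*(ii) If $N\ge G^2/\epsilon^2$, Algorithm 1 does so with $\tilde O(K^\star)$ channel uses. For smaller $N$, a variant does so on block fading with $P\ge C_0\tau^2\Lambda$.*

Proof: See Appendices C and D.

Within this range and with many devices, the optimal squared gradient norm after $K$ channel uses is therefore, up to logarithms,
$$\frac{dL\Delta}{K}+\Big(\frac{dL\Delta G}{\tau K}\Big)^{2/3}.$$

## IV. Conclusion

Up to logarithms, a blind fading channel with coherence time $\tau$ is worth at most $\tau$ one-bit slots per use, and averaging and nonconvex learning can realize this value. The results are theoretical, and the logarithmic factors are not optimized. We have not treated several receive antennas or slowly decaying correlations, such as Jakes' model. For $N<G^2/\epsilon^2$, the lower bound is matched only on block fading at high power.

## References

[1] E. Mhanna and M. Assaad, "Rendering wireless environments useful for gradient estimators: A zero-order stochastic federated learning method," arXiv:2401.17460.

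[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021.

[4] H. Wen, N. Michelusi, O. Simeone, Y. Yang and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312.

[5] E. Gorbunov, K. Burlachenko, Z. Li and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," *ICML*, 2021.

[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[7] H. Zhou, C. Liu and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[8] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

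[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] S. K. Jha, P. Mayekar and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[11] C.-Z. Lee, L. P. Barnes and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[12] T. L. Marzetta and B. M. Hochwald, "Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, 1999.

[13] R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Part II: Multiterminal channels," *IEEE Trans. Inf. Theory*, 2014.

[14] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," *DISC*, 2010.

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford, "Single pass spectral sparsification in dynamic streams," *FOCS*, 2014.

[16] R. Mudumbai, J. Hespanha, U. Madhow and G. Barriac, "Distributed transmit beamforming using feedback control," *IEEE Trans. Inf. Theory*, 2010.

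[17] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[19] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[20] X. Mao, G. Yang and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996.

[21] Y. Babichenko, S. Dobzinski and N. Nisan, "The communication complexity of local search," *STOC*, 2019.

[22] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

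[24] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, 2014.

## Appendix A. On the Channel Model

We prove Theorem 1. Auxiliary notation is local to each appendix.

Fix the inputs and the scheme's randomness, so that $x_{i,t}$ is a function of $y_{<t}$. A quantity is *public* if it can be computed from the emulator's shared randomness and the beeps so far. We make $2^{O(\Lambda)}$ approximations, each with negligible error, so their total is at most $\delta$. The emulator aborts if it exceeds its budget.

### A. Reduction to Blocks

Round the symbols toward zero to $O(\Lambda)$ bits. Delete the coefficients $c_{t,s}$ with $|s-t|>m_0$, where $m_0=O(\tau\Lambda)$. Given the fading and the past, these changes shift the mean of the unit-variance Gaussian $y_t$ by an amount of negligible expectation. The total variation error is therefore negligible.

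Cut the indices $s$ into consecutive intervals of length $2m_0$. Each interval influences at most $4m_0$ slots, and intervals of equal parity influence disjoint sets of slots. Split the noise into two independent halves. Then $y_t$ is the sum of the outputs of two independent channels, each independent across blocks of length $4m_0$. We emulate both. After restricting the blocks to $[1,K]$ and padding with zero symbols, it suffices to emulate a block whose length $m$ is a power of two with $\tilde O(m^2)$ beep slots.

After scaling by $\sqrt2$, the outputs of a block are $\langle g,a_t\rangle$ for $t=1,\dots,m$. Here $g$ is standard Gaussian and
$$a_t=(a_t^0,a_t^1,\dots,a_t^N).$$
The noise components $a_t^0$ are orthonormal. For $i\ge1$, the component $a_t^i$ is $x_{i,t}$ times a public vector, and $\|a_t^i\|^2\le2P$. Put $l=1+\log m$.

**Lemma 2.** *Suppose two causal systems with a finite input alphabet have the same output law for each fixed input sequence. Then they have the same output law under every feedback rule.*

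*Proof.* Fix an input sequence $\bar x$ and a set $A$ of outputs. Consider the event that the feedback run has input $\bar x$ and output in $A$. By causality, this is the event that the run with fixed input $\bar x$ has an output in $A$ on which the rule returns $\bar x$. Sum over $\bar x$. ∎

### B. Noisy Sums

**Lemma 3.** *Suppose device $i$ knows $w_i$, and $\sum_i|w_i|\le\lambda$ for a public $\lambda$. A sample of $\mathcal N(\sum_iw_i,1)$ can be published, with negligible error, in $\tilde O(1+\lambda^2)$ slots.*

*Proof.* Let $R=C\sqrt\Lambda$ and $\mu=\sum_iw_i$. First suppose $\lambda\le1/R$. Draw a public standard Gaussian $z$ conditioned on $|z|\le R$. Device $i$ stays silent with probability $\exp(zw_i-R|w_i|)$, independently of the others. Accept $z$ if nobody beeps.

The acceptance probability is at least $e^{-2}$ and is proportional to $e^{z\mu}$. An accepted sample therefore has law $\mathcal N(\mu,1)$ conditioned on $[-R,R]$, and $O(\Lambda)$ trials suffice.

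In general, let $k=\lceil(1+\lambda)^2R^2\rceil$. Add $k$ samples of $\mathcal N(\mu/\sqrt k,1)$ and divide by $\sqrt k$. ∎

### C. Online Whitening

We use the matrix Bernstein inequality [23, Theorem 1.6]. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R$. If $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$, then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).$$

**Lemma 4.** *There is a beep procedure that at time $t$ publishes the coefficients of a combination $q_t$ of $a_1,\dots,a_t$, with nonzero coefficient on $a_t$. Write $Q=[q_1,\dots,q_m]$ and $E=Q^\top Q-I$. For each fixed symbol sequence, except with negligible probability, the procedure uses $\tilde O(m^2)$ slots and $\|E\|\le1/(100l)$.*

*Proof.* Let $V_{i,t}$ be the Gram matrix of $a_1^i,\dots,a_t^i$, and put $\Sigma_t^r=2^rI+\sum_{i\ge1}V_{i,t}$. Let $f_1,\dots,f_m$ be the Gram–Schmidt basis of the $a_t$. Let $W_i$ be the Gram matrix of $f_1^i,\dots,f_m^i$. Then
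$$\sum_{i\ge1}W_i\preceq I,\qquad \ell_{i,t}:=\mathrm{tr}\big((\Sigma_t^0)^{-1}V_{i,t}\big)=\sum_{s\le t}(W_i)_{ss}.$$
In particular, $\ell_{i,t}$ is nondecreasing in $t$ and $\sum_i\ell_{i,m}\le m$.

*Sampling.* Choose $r_0=O(\Lambda)$ with $2^{r_0}\ge2NPm$, and set $B_t^{r_0}=2^{r_0}I$. Let $\kappa$ be a large power of $\Lambda$. Draw public independent uniforms $U_i^r\in[0,1]$ once for the block.

At time $t$, proceed through $r=r_0-1,\dots,0$. Let $\pi_{i,t}^r$ be the least power of two that is at least
$$\min\Big\{1,\ \max\Big(\frac1N,\ 4\kappa\max_{s\le t}\mathrm{tr}\big((B_s^{r+1})^{-1}V_{i,s}\big)\Big)\Big\}.$$
Set
$$\omega_{i,t}^r=\mathbf 1\{U_i^r\le\pi_{i,t}^r\}/\pi_{i,t}^r,\qquad B_t^r=2^rI+\sum_i\omega_{i,t}^rV_{i,t}.$$
When a device first has a nonzero weight, it is identified by binary search. It then uploads its past symbols in the block, and later uploads each new one. Thus $B_t^r$ is public.

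Suppose $\frac12\Sigma_t^{r+1}\preceq B_t^{r+1}\preceq2\Sigma_t^{r+1}$ for all $t$. This holds when $r+1=r_0$. Then
$$\min\{1,\kappa\,\mathrm{tr}((\Sigma_t^r)^{-1}V_{i,t})\}\le\pi_{i,t}^r\le2/N+16\kappa\ell_{i,m}. \tag{3}$$
These probabilities do not depend on the $U_i^r$. After conjugation by $(\Sigma_t^r)^{-1/2}$, Bernstein's inequality applies with $R=v=1/\kappa$ and gives the same approximation at stage $r$. By (3) and Chernoff's bound, only $\tilde O(m)$ devices ever upload. The cost is $\tilde O(m^2)$.

*The basis.* Condition on the stages $r\ge1$ and drop the superscript $0$. The matrix $B_t$ is the Gram matrix of $a_1,\dots,a_t$ for the form
$$\langle u,v\rangle_t=\langle u^0,v^0\rangle+\sum_{i\ge1}\omega_{i,t}\langle u^i,v^i\rangle .$$
Let $q_t$ be the last Gram–Schmidt vector of $a_1,\dots,a_t$ for this form. The form changes with $t$, and we must show that the errors do not accumulate.

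Use the coordinates given by $f_1,\dots,f_m$, and let $\Pi_t$ project onto the first $t$ of them. For each power of two $p<1$, let $[t_i^-,t_i^+]$ be the interval on which $\pi_{i,t}=p$. Omit the devices for which it is empty. Put
$$Z_i=\big(\mathbf 1\{U_i\le p\}/p-1\big)\,\Pi_{t_i^+}W_i\Pi_{t_i^+},$$
suppressing the dependence on $p$. For $s\le t$ we have $E_{st}=\langle q_s,q_t\rangle-\langle q_s,q_t\rangle_t$. Therefore
$$E_{st}=-\sum_p q_s^\top\Big(\sum_{i:\,t_i^-\le t}Z_i-\sum_{i:\,t_i^++1\le t}Z_i\Big)q_t. \tag{4}$$

Each prefix $[1,t]$ is a disjoint union of at most $l$ dyadic intervals of distinct lengths. By Cauchy–Schwarz, for every vector $v$,
$$\sum_i\|W_i^{1/2}\Pi_{t_i^+}v\|^2\le l\sum_{J\text{ dyadic}}\sum_i\|W_i^{1/2}v_J\|^2\le l^2\|v\|^2 .$$
By (3), $\ell_{i,t_i^+}\le p/\kappa$. Hence $\|Z_i\|\le1/\kappa$ and $\sum_i\mathbb EZ_i^2\preceq(l^2/\kappa)I$.

Fix $p$ and one of the two time stamps $\sigma_i=t_i^-$ or $\sigma_i=t_i^++1$. Put $Z^J=\sum_{\sigma_i\in J}Z_i$. Concatenate the $Z^J$ horizontally over the dyadic intervals $J$ of one length. Bernstein's inequality applies to this matrix with $R=1/\kappa$ and $v=l^2/\kappa$. Its norm is thus at most $\zeta=Cl\Lambda/\sqrt\kappa$, except with negligible probability.

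Let $T(J)$ be the set of $t$ whose prefix decomposition uses $J$. These sets are disjoint for intervals of equal length. For every $\beta\in\mathbb R^m$,
$$\Big\|\sum_t\beta_t\sum_{\sigma_i\le t}Z_iq_t\Big\|=\Big\|\sum_JZ^JQ\beta_{T(J)}\Big\|\le l\zeta\|Q\|\|\beta\|.$$
So each of the $O(\Lambda)$ terms in (4), extended to all pairs $(s,t)$, is a matrix of norm at most $l\zeta\|Q\|^2$.

Triangular truncation increases the norm by at most a factor $l$. Indeed, the triangle is the union of $l$ families of blocks, and the blocks of one family share no rows or columns. Since $E$ is symmetric and $\|Q\|^2\le1+\|E\|$,
$$\|E\|\le C\Lambda l^2\zeta\,(1+\|E\|).$$
A large enough $\kappa$ finishes the proof. ∎

It remains to publish the numbers $\langle g,q_t\rangle$ online. Their covariance is $I+E$, and they determine the outputs causally. In the next two subsections we assume $\|E\|\le1/(100l)$.

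### D. Computing with Gaussian Errors

Fix an interval $J$ of $b$ slots ending at the present time, and let $\bar J=[1,\max J]$. Condition on everything so far.

A public random vector of dimension $O(m)$ is *tame* if it is Gaussian, possibly degenerate, with mean of norm $\tilde O(\sqrt b)$ and covariance of norm $\tilde O(1)$.

A matrix $M$ of norm $\tilde O(1)$ is *accessible* if the following holds for both $M$ and $M^\top$. Given a tame $v$, one can publish a fresh sample of $\mathcal N(Mv,I)$ in $\tilde O(mb)$ slots, with negligible error on average over $v$. By rescaling $v$, the noise level can be reduced by any fixed power of $\Lambda$.

**Lemma 5.**

*(i) The submatrix $E_{\bar JJ}$ is accessible.*

*(ii) Let $M$ be symmetric and accessible with $\|M\|\le1/2$. Let $f(z)=\sum_jf_jz^j$ with $f_j\in[-1,1]$, and let $\sigma\in\{0,1\}$. For tame $v$, one can publish $\mathcal N(f(M)v,\ I+\sigma M/4)$ in $\tilde O(mb)$ slots with negligible error.*

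*(iii) Public matrices of norm $\tilde O(1)$ are accessible. Accessibility is preserved by a bounded number of the following operations: sums, submatrices, block assembly, products, and $M\mapsto(I-M)^{-1}$ for $M$ as in (ii).*

*Proof.* (i) Apart from public terms, $(Ev)_s$ equals $\sum_{i\ge1}\langle q_s^i,(Qv)^i\rangle$. Device $i$ knows its own term. The absolute values of the terms sum to at most $\|q_s\|\|Qv\|\le2\|v\|$. By Lemma 3, each output coordinate costs $\tilde O(1+\|v\|^2)$.

Except with negligible probability, a tame vector on $J$ has $\|v\|^2=\tilde O(b)$, and it requires at most $m$ output coordinates. A tame vector on $\bar J$ has $\|v\|^2=\tilde O(m)$, and it requires $b$.

(ii) Let $k=\lceil C\Lambda\rceil$ and
$$p(z)=\Big(1+\frac{\sigma z}4-\frac1{k^2}\sum_{j<k}z^{2j}\Big)^{1/2}=\sum_jp_jz^j.$$
On the closed unit disc the radicand is within $1/2$ of $1$. Hence $|p_j|\le2$. Draw a public standard Gaussian vector $\xi$. Starting from $w_k=0$, publish
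$$w_j=\big(Mw_{j+1}+\xi_j/k\big)+f_jv+p_j\xi,\qquad j=k-1,\dots,0,$$
where $\xi_j$ is the fresh standard Gaussian noise of the call to $M$. All the $w_j$ are tame because $\|M\|\le1/2$.

Given $v$, the vector $w_0$ is Gaussian. Its mean is $f(M)v+O(2^{-k}\|v\|)$, and its covariance is
$$p(M)^2+k^{-2}\sum_{j<k}M^{2j}+O(2^{-k})=I+\sigma M/4+O(2^{-k}).$$

(iii) Public matrices, sums, submatrices and block assembly only require scaling the noises and adding public Gaussians. Inversion is (ii) with $f_j=1$ and $\sigma=0$. The product $MM'$ is a corner block of the square of
$$\begin{pmatrix}0&M&0\\M^\top&0&M'\\0&M'^\top&0\end{pmatrix}.$$
Rescale this matrix and apply (ii) with $f(z)=z^2$ and $\sigma=0$. ∎

### E. The Online Sampler

Let $J$ be a dyadic interval and let $O$ be the set of earlier slots. For a scalar $\alpha$ and a public diagonal matrix $D$ on $O$, the routine $\mathrm{Sample}(J,\alpha,D)$ outputs a centered Gaussian vector on $J$, one coordinate per slot. Its covariance is
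$$\Gamma=\alpha I+E_{JJ}-E_{JO}DE_{OJ}. \tag{5}$$
The root call has $J=[1,m]$, $\alpha=1$ and $O=\emptyset$.

If $|J|=1$, draw the scalar directly. Otherwise split $J$ into halves $J_1,J_2$, put $O'=O\cup J_1$, and proceed as follows.

1. Output $z_1=\mathrm{Sample}(J_1,\alpha,D)$. Call its covariance $\Gamma_1$.
2. With $A=\begin{pmatrix}-DE_{OJ_1}\\ I\end{pmatrix}$, draw
$$u\sim\mathcal N\big(A\Gamma_1^{-1}z_1,\ 64I-A\Gamma_1^{-1}A^\top\big).$$
3. With independent summands given $u$, output slot by slot
$$z_2=\mathcal N\Big(E_{J_2O'}u,\frac{I}{2l}\Big)+\mathrm{Sample}\Big(J_2,\ \alpha-\frac1{2l},\ (D\oplus0)+64I\Big).$$

In every call, $1/2\le\alpha\le1$ and $\|D\|\le64l$. Hence
$$\|\Gamma-\alpha I\|\le1/16,\qquad \|\Gamma^{-1}\|\le3,\qquad \|A\|^2\le2.$$
All the laws above are therefore well defined.

*Correctness for fixed symbols.* We use induction. Step 2 gives $\mathbb Euu^\top=64I$ and $\mathbb Euz_1^\top=A$. Thus
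$$\mathbb Ez_2z_1^\top=E_{J_2O'}A=E_{J_2J_1}-E_{J_2O}DE_{OJ_1}.$$
The two summands of $z_2$ have total covariance $\alpha I+E_{J_2J_2}-E_{J_2O}DE_{OJ_2}$. Both expressions agree with (5).

*Cost.* Making $u$ isotropic keeps (5) quadratic in $E$ at every depth. So a bounded number of the operations in Lemma 5 suffices at each node. Applied to the interval $J_1$, that lemma shows that $A$, $\Gamma_1^{-1}$, $A\Gamma_1^{-1}$ and $A\Gamma_1^{-1}A^\top$ are accessible.

Suppose $\|z_1\|^2=\tilde O(|J_1|)$. In step 2, add a sample of $\mathcal N(A\Gamma_1^{-1}z_1,I)$ to a sample of $\mathcal N(0,63I-A\Gamma_1^{-1}A^\top)$. The second sample comes from Lemma 5(ii) with $M=-\frac4{63}A\Gamma_1^{-1}A^\top$. The cost is $\tilde O(m|J|)$, and $\|u\|^2=\tilde O(m)$ except with negligible probability.

By Lemma 3, the first summand in step 3 costs $\tilde O(m)$ per slot. A leaf costs $\tilde O(m)$ by Lemma 5(ii). Summing over the dyadic intervals gives $\tilde O(m^2)$.

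### F. Proof of Theorem 1: Feedback

Define an *ideal* emulator. It runs the whitening procedure without a budget and makes every draw of the sampler exactly. At the first time that the part of $E$ seen so far has norm above $1/(100l)$, it abandons the sampler. It then draws the rest of the block from the true conditional laws.

For fixed symbols and fixed uniforms $U$, this time is deterministic. The outputs before it have the right law: apply the correctness argument to the prefix, extended by orthonormal vectors. The ideal emulator is therefore causal and exact for fixed symbols. By Lemma 2 it is exact under feedback, for each fixed $U$.

It follows that the symbols in the ideal run are independent of $U$. So Lemma 4 applies to them, and whitening fails with negligible probability.

We also need the bound on $\|z_1\|$ under feedback. Fix a call on $J_1$, and condition on all random seeds external to that call. The symbols in $J_1$ are then causal functions of the call's outputs. By Lemma 2, up to any whitening failure, these outputs have the law obtained by drawing each one from its conditional Gaussian distribution. The standardized innovations are then independent standard Gaussians, and their squares sum to $z_1^\top\Gamma_1^{-1}z_1$. Hence $\|z_1\|^2=O(|J_1|+\Lambda)$ except with negligible probability.

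Finally, couple the beep implementation with the ideal emulator, one draw at a time. Each draw contributes a negligible error. ∎

### G. Few Groups of Devices

A *party* is a group of devices with a common input.

**Lemma 6.** *If the devices form $\nu$ parties, the emulation in Theorem 1 can also be done in $\tilde O(\nu K)$ slots.*

*Proof.* Draw the fading and the noise from shared randomness, without passing them to the encoders. At each time, every party announces its partial sum $\sum h_{i,t}x_{i,t}$ with $O(\Lambda)$ bits. Overflow has negligible probability. Since the noise has unit variance, the rounding has a negligible effect. ∎

## Appendix B. On the Estimated Gradient

### A. Proof of Lemma 1: Bias and Variance

Truncate the coefficients as in Appendix A. The idle slots then make the fading in different used frames independent. Up to a negligible error, we may thus assume that these frames are independent, each with its true law.

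For $\tau\ge2$ we have $\mathbb E[h_{i,t}\,\mathrm{sign}(h_{i,t_i}+n_{t_i})]=\rho_{t_i,t}/\sqrt\pi$. Given the picked devices, $\hat a_j$ therefore has mean equal to their average of $a_{i,j}$, and variance $O(1/S)$. That average is unbiased for the population mean and has variance at most $1/S$. For $\tau=1$, the estimate $2y_t^2-3$ has conditional mean $a_{i,j}$ and bounded variance.

A pass is thus unbiased with mean squared error $O(B^2/S)$. It takes at most $\lceil4d/\tau\rceil$ frames, hence $\tilde O(d)$ slots. Averaging independent passes proves the lemma. ∎

### B. Proof of Theorem 2: Averaging

For the upper bound, apply Lemma 1 with $M=2/D$ and project onto the unit ball.

For the lower bound, we may assume that $K$ is polynomial in $d$ and $N$, and that the output lies in the unit ball. Take $1\le\nu\le1/(16D)$. Form $\nu$ parties of $\lfloor N/\nu\rfloor$ devices each, and give the remaining devices the zero vector. Party $p$ holds $X_p/\sqrt d$, where the $X_p$ are independent and uniform on $\{\pm1\}^d$.

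Consider a beep protocol with $B$ slots, and fix its randomness. In each slot, reveal the first party that beeped. The resulting transcript $\Pi$ has entropy at most $B\ln(\nu+1)$ nats. Given $\Pi$, the $X_p$ are still independent. Pinsker's inequality, applied to each coordinate, gives
$$\sum_p\mathbb E\|\mathbb E[X_p\mid\Pi]\|^2\le2I(X;\Pi)\le2B\ln(\nu+1).$$
The mean squared error is therefore at least
$$\frac{\nu d-2B\ln(\nu+1)}{4\nu^2d}.$$
This is at least $2D$ unless $B\ln(\nu+1)\ge\nu d/4$.

Emulation with $\delta=D/8$ adds at most $D/2$ to the error. Theorem 1 with $\nu=\lfloor1/(16D)\rfloor$ gives $K=\tilde\Omega(d/(\tau D))$. Lemma 6 with $\nu=1$ gives $K=\tilde\Omega(d)$. ∎

## Appendix C. FrameFL Algorithm Convergence

We prove Theorem 3(ii). Rescale so that $L=\epsilon=1$ and $\Delta=T$. Let $e_k=g_k-\nabla F(\theta_k)$. The errors of the increments are conditionally centered, so
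$$\mathbb E\|e_k\|^2\le10^{-3}+r\cdot\frac{10^{-2}}{10r}<\frac1{400}.$$
Smoothness gives
$$F(\theta_{k+1})\le F(\theta_k)-\tfrac1{10}\|\nabla F(\theta_k)\|+\tfrac15\|e_k\|+\tfrac1{200}.$$
Summing over $k$ shows that the output has expected gradient norm at most $\frac1{10}+\frac1{10}+\frac1{20}=\frac14$. By Markov's inequality it succeeds with probability at least $3/4$, less a negligible amount.

If $N\ge G^2$, a restart costs $\tilde O(d(1+H/\tau))$ and any other step costs $\tilde O(d(1+\sqrt H/\tau))$. There are $O(T/\sqrt H)$ restarts, because $\sqrt H\le T$. The total is $\tilde O(K^\star)$.

Now let $N<G^2$, with block fading and $P\ge C_0\tau^2\Lambda$. At a restart, round the gradient coordinates to $O(\Lambda)$ binary digits and add the digits exactly, as follows.

For $\tau\ge2$, split the devices into groups of at most $S$, and the digits into batches of $\lceil\tau/2\rceil$. A frame serves one group and one batch. Except with negligible probability, all noises have magnitude at most $\sqrt P/(10\tau)$. Pilots of amplitude $\sqrt P$ then give estimates with $|\hat h_i-h_i|\le1/(10\tau)$.

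Each member with $|\hat h_i|\ge1$ that has not yet sent the batch transmits its digits multiplied by $\sqrt P/\hat h_i$. Rounding $y_t/\sqrt P$ gives their exact sum. After $O(\Lambda)$ frames, all members have been served except with negligible probability. For $\tau=1$, send each digit separately by on–off keying with $O(\Lambda)$ repetitions.

A restart now costs $\tilde O(d(1+N/\tau))$, and the same analysis applies. ∎

## Appendix D. The Nonconvex Lower Bound

We prove Theorem 3(i). We hide a chain of keys in sums of the parties' data, so that following each link costs $\tilde\Omega(\nu d)$ beep slots. We then build smooth losses whose stationary points reveal the last key.

### A. A Gadget

Let $q=10^7$, $\kappa=128\ln q$ and $\eta=1/\kappa$. There are $\nu$ parties, where $16$ divides $\nu$. Both $\nu$ and the integer $b$ are at least a large absolute constant $\nu_0$, which is also a multiple of $16$.

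Define a pseudometric on $\mathbb R^b$ by
$$\varrho(v,v')^2=\frac{q^2}{\pi^2b}\sum_{s=1}^b\sin^2\frac{\pi(v_s-v'_s)}q .$$
The quantity $\sqrt b\,\varrho$ lies between $2/\pi$ and $1$ times the Euclidean distance modulo $q$. By a volume bound, a $\varrho$-ball of radius $10$ contains at most $70^b$ points of $\mathbb Z_q^b$.

For each *label* $a\in\{0,1\}^b$, draw a set $\mathcal C_a$ of $100^b$ uniform points of $\mathbb Z_q^b$. We require two properties:

- All these code points are more than $10$ apart. This fails with probability at most $(200^2\cdot70/q)^b$.
- Every nontrivial character has average of modulus at most $8^{-b}$ on every $\mathcal C_a$. By Hoeffding's inequality, this fails with probability at most $4(2q)^b\exp(-(100/64)^b/4)$.

Fix sets with both properties.

A *cell* consists of one vector $X_p\in\{0,1\}^b$ for each party $p$. Split the parties into two halves $\mathcal P,\mathcal P'$, and put $\ell=\lfloor\sqrt\nu/(4q)\rfloor$. Define
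$$Z=\Big\lfloor\sum_{p\in\mathcal P}X_p/\ell\Big\rfloor+\Big\lfloor\sum_{p\in\mathcal P'}X_p/\ell\Big\rfloor\bmod q,\qquad \mu_a=(q/100)^b\,\mathbf 1\{Z\in\mathcal C_a\}.$$

A party's random input to several cells is *structured* if each cell is either *fixed* or *free* for it, in the following sense. The input is constant on the fixed cells. On each set $I$ of free cells, every value has probability at most $2^{-(1-\eta)b|I|}$.

**Lemma 7.** *Let the parties have independent structured inputs to $n$ cells. Suppose each cell is free for at least $\nu/8$ parties in each half. Then, for any labels,*
$$\Big|\mathbb E\prod_{t=1}^n\mu_{a_t}(\text{cell }t)-1\Big|\le(1+2^{-b})^n-1 .$$

*Proof.* We first prove a discrete counterpart of the density bounds for sums in [24]. Define $r$ by $1-1/r=\kappa/\nu$.

Consider one coordinate of one cell, and the free parties of one half. Let $\mathcal E$ be the event that their sum lies in a given set of $\ell$ residues modulo $q\ell$. For nonnegative functions $f_p$ on $\{0,1\}$, with the uniform measure, we claim that
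$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_pf_p\Big]\le\frac2q\prod_p\|f_p\|_r. \tag{6}$$

Normalize each $f_p$ to be a probability density. Call it balanced if it gives the value $1$ a probability in $[1/4,3/4]$. Jensen's inequality gives $\ln\|f_p\|_r\ge(\kappa/\nu)\mathbb Ef_p\ln f_p\ge0$. For unbalanced $f_p$, Pinsker's inequality bounds this below by $\kappa/(8\nu)$. If at least $\nu/16$ functions are unbalanced, then $\prod_p\|f_p\|_r\ge q$ and (6) is trivial.

Otherwise at least $\nu/16\ge(q\ell)^2$ functions are balanced. At a frequency $|j|\le q\ell/2$, a balanced bit has a characteristic function of squared modulus at most $1-3j^2/(q\ell)^2$. Each residue thus has probability at most $(q\ell)^{-1}\sum_je^{-3j^2/2}\le2/(q\ell)$. This proves (6).

Now take a nonempty set $I$ of cells and put $m=b|I|$. Let $U,U'\in\mathbb Z_q^m$ be the contributions of the two halves to $Z$. Apply (6) to one coordinate after another. Each application replaces a party's function by its $L^r$ norm in that coordinate. The joint density $f_p$ of party $p$ on its free cells in $I$ is at most $2^{\eta m}$, so
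$$\max_u\mathbb P(U=u)\le(2/q)^m\prod_p\|f_p\|_\infty^{\kappa/\nu}\le(4/q)^m. \tag{7}$$
The same holds for $U'$.

As a function of $U+U'$, the product $\prod_{t\in I}(\mu_{a_t}-1)$ has Fourier coefficients of modulus at most $8^{-m}$. By Cauchy–Schwarz, Parseval and (7), its expectation has modulus at most $8^{-m}4^m=2^{-m}$. Expanding $\prod_t(1+(\mu_{a_t}-1))$ finishes the proof. ∎

### B. A Hidden Chain

Take $n\ge2$ with $n2^{-b}\le1/100$, and let $M=n\nu$. There are cells $(t,k)\in[n]\times[M]$. Put $k_1=1$, and draw the keys $k_2,\dots,k_n$ independently and uniformly from $[M]$. Let $a_t$ be any label determined by the keys up to $k_{t+1}$.

Given the keys, the cells are independent. The *planted* cell $(t,k_t)$ has density proportional to $\mu_{a_t}$, and all other cells are uniform.

**Lemma 8.** *A deterministic beep protocol among the parties with $B\le cn\nu b/\log\nu$ slots outputs $k_n$ with probability at most $1/4$.*

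*Proof.* In each slot, ask the parties in order until one reports a beep. This gives a broadcast protocol with at most $\nu B$ bits, of which at most $B$ are ones. We let the parties and a referee reveal further information.

Let $\mathcal X_p$ be the set of inputs consistent with the announcements of party $p$. We keep the uniform law on $\mathcal X_p$ structured. Its *deficiency* is
$$D_p=b\cdot\#\{\text{free cells of }p\}-\log|\mathcal X_p|\ge0 ,$$
which is initially zero.

*Restoration, following [19].* Suppose the condition on free cells fails. Choose a maximal violating set $I$ and a violating value on it. Split off the inputs with that value, and repeat on the remainder. A remainder with no violation forms the last part, with $I=\emptyset$. The party announces its part and declares $I$ fixed. By maximality, the part is structured.

Let $\mathcal X'$ be the remainder from which the part was split, and put $\omega=\log(|\mathcal X_p|/|\mathcal X'|)$. The deficiency changes by at most $\omega-\eta b|I|$. For a uniform input, with $\pi_0=\mathbb P(I\ne\emptyset)$,
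$$\mathbb E\omega\le\int_0^1\log\frac1{1-\min(u,\pi_0)}\,du=\pi_0\log e\le2\,\mathbb E|I|. \tag{8}$$

*The process.* There is a current layer $r$, initially $1$, and the keys $k_1,\dots,k_r$ are public. Each round is of one of two types.

- If fewer than $\nu/8$ parties have fixed $(r,k_r)$, the next protocol bit is sent and its sender restores.
- Otherwise, every party for which this cell is free reveals its vector there, fixes the cell, and restores. The referee then announces $k_{r+1}$ and increments $r$.

Let $W$ count the pairs (party, cell) fixed by restorations. A *collision* occurs when a restoration fixes a planted cell beyond the current layer. Stop at a collision, when $W\ge W_0:=(n-1)\nu/8$, or when the protocol ends. At the start of every round, $r<n$ and at most $\nu/8$ parties have fixed the current cell.

*Conditional laws.* Condition on the history at the start of a round, and on there being no collision so far. For $t>r$, let $\mathcal K_t$ be the set of keys $k$ such that nobody has fixed $(t,k)$. Then $|\mathcal K_t|\ge M/2$. The conditioning fixes $k_1,\dots,k_r$ and otherwise says exactly that $X_p\in\mathcal X_p$ for all $p$ and $k_t\in\mathcal K_t$ for all $t>r$.

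On this event, the planted densities of the layers below $r$ are constant. Fix the future keys and the whole input of one party. By Lemma 7, the product of the remaining normalized densities has average in $[0.9,1.1]$ over the other parties. Consequently:

(∗) For each $p$, the conditional law of $(X_p,(k_t)_{t>r})$ is within a factor $2$ of the uniform law on $\mathcal X_p\times\prod_{t>r}\mathcal K_t$.

*Counting.* We bound the changes in deficiency under the uniform law, and transfer the bounds by (∗).

- A bit equal to $1$ with probability $\pi_1$ has entropy at most $\pi_1\log\nu+2/\nu$. In expectation, all protocol bits add $O(B\log\nu)$.
- Revealing a cell adds more than $s$ with uniform probability at most $2^{-s}$. In expectation, all such revelations add $O(n\nu)$.
- By (8), a restoration adds at most $(8-\eta b)\mathbb E|I|\le-\frac{\eta b}2\mathbb E|I|$ in expectation.

The deficiencies stay nonnegative, so $\eta b\,\mathbb EW\le C(B\log\nu+n\nu)$. For small $c$ and large $\nu_0$, this gives $\mathbb EW\le W_0/160$. Thus $W$ reaches $W_0$ with probability at most $1/20$.

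Given the history, the set $I$ of a party depends only on its own input. By (∗), it causes a collision with probability at most $8\mathbb E|I|/M$. The total probability of a collision is at most $8\mathbb EW/M\le1/20$.

If neither event occurs, (∗) shows that the output equals $k_n$ with probability at most $4/M$. The three probabilities sum to less than $1/4$. ∎

### C. A Landscape

Let $\psi$ equal $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. In between, let $-\psi'(s)$ be proportional to $\exp(-1/((s-\frac12)(1-s)))$. Since $|\psi'|$ increases on $[\frac12,\frac34]$ and is positive on $(\frac12,1)$,
$$1-\psi\le C|\psi'|\quad\text{wherever }\psi\ge1/4. \tag{9}$$

Fix $J\ge2$ and put $R_j=50^j$. A *visit* to level $0$ is empty. A visit to level $j>0$ repeats the following fifty times: step down, visit level $j-1$, step up. The *tour* steps down from level $J$ and then visits level $J-1$. It has $n=\Theta(50^J)$ steps. Let $j_t$ be the level reached by step $t$.

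Choose unit vectors $v_1,\dots,v_M$ in dimension $O(\log M)$, at mutual distance at least $1$. Write $x=(z,\xi)$. Here $z\in\mathbb R$ is called time, and $\xi=(\xi_0,\dots,\xi_{J-1})$ has blocks of that dimension.

A *bump* with amplitude $\alpha$, center $o$ and radius $r$ is the function $\alpha\psi(\|\xi-o\|/r)$. At each time there is one bump called the *probe*, and there may be other bumps called *terraces*. Define
$$\Phi(z,\xi)=\beta(z)+V(\xi)-(\text{sum of the bumps at time }z),$$
where $V(\xi)=\int_0^{\|\xi\|}(1-\psi(s/R_J))\,ds$. The function $\beta$ is smooth and convex, with $\beta(0)=0$, slope $-1$ for $z\le-2$, and slope $1$ for $z\ge-1$.

For $z\le0$ there is only the probe, with center $0$ and radius $R_J$. Its amplitude is $R_J$ for $z\le-2$ and satisfies $\alpha'=1+\beta'$.

The tour starts at $z=0$. During the tour, the probe gains amplitude at rate $2$, in addition to the transfers below. Step $t$, between levels $j-1$ and $j$, has four phases, each of duration $R_j$.

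1. *Going down:* the probe keeps amplitude $R_{j-1}$ and leaves the rest as a stationary terrace with the same center and radius $R_j$. The probe's radius then shrinks to $R_{j-1}$. *Going up:* the amplitude of the newest terrace is gradually transferred to the probe, and that terrace disappears.
2. Block $j_t$ of the probe's center moves in a straight line to $10R_{j_t}v_{k_t}$.
3. The center and radius stay fixed.
4. *Going up:* the radius grows to $R_j$. *Going down:* it stays fixed.

All gradual changes follow one smooth monotone profile that is flat at both ends. After the tour ends, at time $z_*$, the rate $\alpha'$ falls smoothly to $0$ during a time $R_J$. Splitting off a terrace does not change the sum of the bumps, so $\Phi$ is smooth.

By induction, a visit to level $j$ lasts $400jR_j$. During a step between levels $j-1$ and $j$, the probe therefore satisfies
$$R_{j-1}\le\alpha\le CJR_j,\qquad 2\le\alpha'\le CJ,\qquad \|o'\|+|r'|\le C. \tag{10}$$

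While a terrace of radius $R_j$ exists, only the blocks below $j$ move. The probe's center stays within $20\sum_{i<j}R_i\le21R_{j-1}$ of the terrace's center. During the initial shrinking the two bumps are concentric. Afterwards the probe has radius at most $R_{j-1}$, so it lies in the flat part of the terrace.

**Lemma 9.** *If $\|\nabla\Phi(x)\|\le c/J$, then $\|\xi_{J-1}-10R_{J-1}v_{k_n}\|\le R_{J-1}$. In particular, $x$ determines $k_n$.*

*Proof.* Write $\psi$ and $\psi'$ for their values at $\|\xi-o\|/r$, where $o$ and $r$ belong to the probe.

For $z\le0$, we have $\|\nabla_\xi\Phi\|\ge1-\psi$ and $\partial_z\Phi\le-1+2(1-\psi)$. Hence $\|\nabla\Phi\|\ge1/4$. For $z\ge0$ and $\xi$ outside the probe, $\partial_z\Phi\ge1$.

Now let $0\le z\le z_*$, with $\xi$ inside the probe. The $\xi$-gradients of the other terms vanish or point in the same direction as that of the probe term. Thus $\|\nabla_\xi\Phi\|\ge\gamma:=\alpha|\psi'|/r\ge|\psi'|/50$. A terrace being absorbed is flat here and loses amplitude at rate $\alpha'-2$. So
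$$\partial_z\Phi=-1+\alpha'(1-\psi)+O(\gamma).$$
If $\psi\le1/4$, this is at least $1/2-C\gamma$. If $\psi\ge1/4$, it is at most $-1+CJ\gamma$, by (9) and (10). In both cases $\|\nabla\Phi\|>c/J$ for a small constant $c$.

The only remaining case is $z>z_*$ with $\xi$ inside the final probe. ∎

We next cut $\Phi$ into pieces. During phase 3 of each step, split the probe by a smooth partition of unity in $z$. Let $\phi_t$ be the part of the probe between steps $t$ and $t+1$, together with the terrace created by step $t+1$, if there is one. Then
$$\Phi=\beta+V-\sum_{t=0}^n\phi_t .$$
The piece $\phi_0$ is public, because $k_1=1$. For $t\ge1$, with $j=j_t$, the construction gives three properties.

- The piece $\phi_t$ is determined by the center after step $t$ and by $k_{t+1}$. Encode these data as the label $a_t$, which is possible when $(M+1)^{J+1}\le2^b$. Write $\phi_{t,a}$ for the piece with label $a$, and set it to zero for impossible labels.
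- The piece vanishes unless $\|\xi_j-10R_jv_{k_t}\|\le R_j$ and $z$ lies in an interval that does not depend on the keys. The intervals of distinct pieces at level $j$ are at least $R_j$ apart.
- Its derivatives of order $k=0,1,2$ have norm $O(JR_j^{1-k})$. This also holds for $\phi_0$, with $j=J$.

We can therefore choose public smooth cutoffs $\chi_{t,k}(x)\in[0,1]$ as follows. The cutoff $\chi_{t,k}$ equals $1$ near the support of every piece $\phi_{t,a}$ whose own key is $k$. Cutoffs at the same level $j$ have disjoint supports. Their first two derivatives are $O(R_j^{-1})$ and $O(R_j^{-2})$.

### D. The Losses

For a cell, put
$$s_p=\frac{2X_p-\mathbf 1}{\sqrt{\nu b}},\qquad s=\sum_ps_p,\qquad \mathcal A(u)=\frac{\sqrt{\nu b}\,u+\nu\mathbf 1}{2\ell}.$$
Then $\mathcal A(s)=\sum_pX_p/\ell$, so $\varrho(\mathcal A(s),Z)\le2$. The linear part of $\mathcal A$ has norm $O(\sqrt b)$. Define the decoders
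$$\gamma_a(u)=\sum_{v\in\mathcal C_a}\psi\big(\varrho(\mathcal A(u),v)^2/25\big).$$
All these summands, over all labels, have disjoint supports. Their first two derivatives are bounded by absolute constants.

Call the input *good* if two conditions hold:

- In each unplanted cell, $Z$ is more than $10$ away from all code points.
- In each cell, $|\|s\|^2-1|\le c_1/J^3$, where $c_1$ is a small constant.

The input is bad with probability at most $CnMe^{-cb/J^6}$. Indeed, by (7), a uniform cell violates the first condition with probability at most $(4\cdot200\cdot70/q)^b$.

For the second condition, split the parties into four quarters, each divided equally between $\mathcal P$ and $\mathcal P'$. Their partial sums satisfy
$$\|s\|^2=\sum_{i<i'}\|s^i+s^{i'}\|^2-2\sum_i\|s^i\|^2 .$$
Under the uniform law, each squared norm is an average of $b$ independent subexponential variables, and the right side has mean $1$. Each term involves at most two quarters. By Lemma 7, the planted marginal law of two quarters has density at most $2$. Bernstein's inequality for each term gives the claim.

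Let $\Upsilon$ be the radial function with $\Upsilon(0)=0$ and radial derivative $\int_0^{\|u\|}\psi(v/8)\,dv$. It equals $\|u\|^2/2$ for $\|u\|\le4$. Its first three derivatives are bounded, and $\|\nabla^2\Upsilon\|\le1$.

Introduce variables $w_j\in\mathbb R^b$ for $0\le j<J$, and put $u_j=w_j/R_j$. With $\lambda=C_2J$ for a large constant $C_2$, define
$$F(x,w)=\beta+V-\phi_0-\sum_{t\ge1}\sum_a\phi_{t,a}(x)\gamma_a(u_{j_t})+\lambda\sum_{j<J}R_j\Psi_j,$$
$$\Psi_j=\Upsilon(u_j)+\sum_{t:j_t=j}\sum_k\Big(\tfrac12\chi_{t,k}^2-\chi_{t,k}\langle\nabla\Upsilon(u_j),s_{t,k}\rangle\Big).$$

Divide the devices among the parties so that party $p$ has $N_p\ge N/(2\nu)$ devices. Its devices hold the function above with each $s_{t,k}$ replaced by $(N/N_p)s_{p,t,k}$. This vector has norm at most $2\sqrt\nu$. The formula is affine in the $s_{t,k}$, so the average loss is $F$.

Near any point, only a bounded number of terms per level is nonzero. Hence every loss has gradient and Hessian of norm at most $CJ^2\sqrt\nu$. On good inputs, $F(0)-\inf F\le CJR_J$.

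**Lemma 10.** *On a good input, if $\|\nabla F(x,w)\|\le\epsilon_0:=c_1/J^2$, then $x$ determines $k_n$.*

*Proof.* Fix a level $j$ and write $u=u_j$. At most one cutoff $\chi$ of that level has $x$ in its support. Let $s$ be the sum for its cell, so that $\|s\|\le2$. If there is no such cutoff, take any cell, with $\chi=0$. Then
$$\nabla_{w_j}F=\lambda\big(\nabla\Upsilon(u)-\chi\nabla^2\Upsilon(u)s\big)+O(J).$$
It follows that $\|\nabla\Upsilon(u)\|\le3$. Hence $\|u\|\le3$ and $\|u-\chi s\|\le C/C_2$.

If $\chi<1$, all pieces of level $j$ vanish near $x$. If $\chi=1$, then $\varrho(\mathcal A(u),Z)\le3$ for large $C_2$. The decoders are then constant near $u$. In a planted cell, the decoder of the true label equals $1$ and the others vanish. In an unplanted cell they all vanish.

In every case, the decoded terms of level $j$ agree near $(x,w)$ with $\sum_{j_t=j}\phi_t(x)$. They do not depend on $w_j$ there, so in fact $\|u-\chi s\|\le\epsilon_0/\lambda$. Therefore
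$$\|\lambda R_j\nabla_x\Psi_j\|=\lambda R_j\,|\chi-\langle u,s\rangle|\,\|\nabla\chi\|\le C\big(\lambda c_1/J^3+\epsilon_0\big).$$
Summing over the levels gives $\|\nabla\Phi(x)\|\le CC_2c_1/J$. For small $c_1$, Lemma 9 applies. ∎

### E. Proof of Theorem 3(i): Choice of Parameters

Replace each loss $F_i$ by $(\epsilon/\epsilon_0)\,\sigma F_i(\cdot/\sigma)$, where $\sigma=CJ^2\sqrt\nu\,\epsilon/(\epsilon_0L)$. On good inputs, Assumption 2 then holds provided that
$$CJ^4\sqrt\nu\le G/\epsilon,\qquad CJ^7\sqrt\nu\,50^J\le T. \tag{11}$$

Take any multiple $\nu$ of $16$ with $\nu_0\le\nu\le H/\Lambda^{20}$. Let $J$ be the largest integer satisfying the second inequality in (11). For large $C_0$, the hypotheses give $2\le J\le\Lambda$ and the first inequality. Moreover, $n=\tilde\Theta(T/\sqrt\nu)$.

Set $b=\lfloor d/(2J)\rfloor$. Since $d\ge\Lambda^{C_0}$, the variables fit in $\mathbb R^d$, the labels fit in $b$ bits, $n2^{-b}\le1/100$, and the input is good with probability at least $0.9$. The losses ignore any unused coordinates.

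Consider a blind scheme that succeeds with probability $2/3$ using $K$ channel uses. We may assume $K\le2dT^2$. Emulate it with $\delta=0.1$. By Lemma 10, the resulting beep protocol finds $k_n$ with probability at least $0.9\,(2/3-0.1)>1/4$. Fix its randomness so that this still holds. By Lemma 8, it has at least
$$cn\nu b/\log\nu=\tilde\Omega(dT\sqrt\nu)$$
slots.

Theorem 1, with the largest permitted $\nu$, gives $K=\tilde\Omega(dT\sqrt H/\tau)$. Lemma 6, with $\nu=\nu_0$, gives $K=\tilde\Omega(dT)$. Together these give $K=\tilde\Omega(K^\star)$. ∎
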